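# Composing False Discovery Rate Guarantees Is Equivalent to Forecasting the Number of Discoveries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discovery lists that each control the false discovery rate (FDR) need not control it when pooled. Zrnic, Jiang, Ramdas and Jordan showed how to run the Benjamini–Hochberg procedure on an infinite sequence of batches. We determine when this can be done with *arbitrary* offline procedures, about which only the FDR guarantee is known. The answer is an estimate of the false discovery proportion that adds, to the nominal errors, the quantile loss of a forecast of each list's length. Controlling this estimate is sufficient for FDR control, and for deterministic rules based on list lengths it is also necessary. Both statements hold up to an arbitrarily small change of level and a bounded number of withheld discoveries. Sufficiency requires no monotonicity and allows adaptively chosen hypotheses. For i.i.d. batches we find the largest possible rate of discoveries and approach it without knowing the distribution. For regular procedures on batches of size $n$, the optimal loss per batch is an explicit constant times $\sqrt n$.

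## 1 Introduction

Suppose that an organization tests batch after batch of hypotheses, each with an offline method suited to its data. One batch may use the Benjamini–Hochberg (BH) procedure [3], another knockoffs [2], and a third e-BH [19]. Every list of discoveries comes with an FDR guarantee, and the organization wants the same guarantee for their union. This can fail badly: if all hypotheses are null, a false list eventually appears and the pooled FDR tends to one.

Zrnic, Jiang, Ramdas and Jordan [22] formulated this problem as *online batch testing*. They gave rules for the levels at which BH and Storey-BH may be composed, assuming independent $p$-values and a monotonicity property. Their proofs depend on the inner workings of these two procedures. They also treated BH under positive dependence within batches, but there the average level must tend to zero. The same decay affects the generic route through compound e-values and summable weights (see Appendix A). They left open how power depends on batch size.

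The difficulty is that an FDR guarantee treats short and long lists alike, whereas pooling weights each list by its length. A valid procedure may therefore put all of its errors into its longest lists.

In this paper, we show that this is the only lasting obstacle, and we measure it exactly. Before each batch, the analyst forecasts the number of discoveries. She is then charged the nominal number of errors plus the quantile loss of her forecast. Keeping these charges below a fraction of the discoveries controls the pooled FDR, after a bounded start-up, for any offline procedures. Conversely, from any length-based rule that controls the pooled FDR we extract a forecaster with small charges on *every* sequence of lists. We also derive the optimal rate of discoveries and its dependence on batch size. To our knowledge, this is the first composition theorem for arbitrary FDR procedures with nonvanishing levels, and the first with a matching converse.

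### 1.1 Outline

Section 2 describes the model and the estimate. Section 3 states that controlling the estimate suffices, and Section 4 that it is necessary. Section 5 gives the optimal rate of discoveries, and Section 6 treats batch size. The Appendix reviews related work and contains the proofs.

## 2 Preliminaries

At time $t\in\mathbb N$, the analyst chooses a batch of hypotheses, an offline procedure and a level $\alpha_t\in[0,1]$. The procedure returns a list $\mathcal R_t$ of length $R_t\le b$, where $b$ is a known integer. Let $\mathcal H_t^0$ be the set of nulls in the batch. The filtration $(\mathcal F^t)$ records data, truth values and the analyst's random choices, and $\alpha_t$ is $\mathcal F^{t-1}$-measurable. We call the stream *valid* if

$$\mathbb E\left[\frac{|\mathcal R_t\cap\mathcal H_t^0|}{R_t\vee1}\,\middle|\,\mathcal F^{t-1}\right]\le\alpha_t\quad\text{for all }t. \tag{1}$$

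This holds whenever each batch uses fresh data on which its procedure controls the FDR. The hypotheses and the procedure may depend on all earlier data.

After seeing the list, the analyst picks an integer $m_t\le R_t$ and *keeps* a uniformly random sublist of that length. Let $v_t$ be the number of nulls kept, and put

$$X_t=\frac{v_t}{m_t\vee1},\qquad M_t=\sum_{s\le t}m_s,\qquad V_t=\sum_{s\le t}v_s .$$

Random subsampling gives $\mathbb E[X_t\mid\mathcal F^{t-1}]\le\alpha_t$. In particular, the bound $b$ can always be enforced.

Kept discoveries are either published at once or withheld forever. Primes denote totals over published discoveries, and

$$\mathrm{FDP}(t)=\frac{V'_t}{M'_t\vee1},\qquad \mathrm{FDR}(t)=\mathbb E[\mathrm{FDP}(t)].$$

### 2.1 An Empirical FDP Estimate from Forecasts

A *forecast* is an $\mathcal F^{t-1}$-measurable number $c_t\in[0,b]$. Since $0\le X_t\le1$,

$$v_t\le c_tX_t+(m_t-c_t)_+. \tag{2}$$

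The first term has conditional mean at most $\alpha_tc_t$, and the second is observed. We therefore define the *charge* and its running total by

$$a_t=\alpha_tc_t+(m_t-c_t)_+\in[0,b],\qquad A_t=\sum_{s\le t}a_s .$$

Our FDP estimate is $A_t/M_t$. Equivalently,

$$a_t=\alpha_tm_t+\big[\alpha_t(c_t-m_t)_++(1-\alpha_t)(m_t-c_t)_+\big],$$

where the bracket is the usual loss for predicting the $(1-\alpha_t)$-quantile of $m_t$ [13].

With perfect forecasts, the estimate is $\sum_s\alpha_sm_s/\sum_sm_s$, the heuristic estimate of [22, Section 2.1]. With one hypothesis per batch and $c_t=1$, it is the LORD estimate $\sum_s\alpha_s/M_t$ [17].

**Lemma 1.** *Let the stream be valid, let $I_t\in\{0,1\}$ be $\mathcal F^{t-1}$-measurable, and let $\varepsilon\in(0,1]$. Then*

$$D=\sup_{t\ge0}\sum_{s\le t}I_s\big(v_s-(1+\varepsilon)a_s\big)$$

*satisfies $\mathbb P(D\ge u)\le e^{-\varepsilon u/b}$ for $u\ge 0$. Hence $\mathbb E D\le b/\varepsilon$.*

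This already describes naive composition, in which all lists are kept and the level is constant.

**Fact 1.** *Suppose also that $\alpha_t\equiv q>0$ and $m_t=R_t$. Let $S_t$ be the total length of the $\lceil qt\rceil$ longest of the first $t$ lists. With probability at least $1-\delta$,*

$$V_t\le(1+\varepsilon)S_t+\frac b\varepsilon\log\frac{b+1}\delta\quad\text{for all }t.$$

## 3 Online Batch FDR Control via Batch$_{\rm FC}$

**Definition 1.** A Batch$_{\rm FC}$ rule with *rate* $\beta>0$ and *allowance* $w\ge0$ is a way of choosing levels, forecasts and kept lengths for which

$$A_t\le\beta M_t+w\quad\text{for all }t. \tag{3}$$

The constraint is easy to enforce. If $\alpha_tc_t\le\beta M_{t-1}+w-A_{t-1}$, then keeping up to $c_t$ discoveries is always allowed, and more can be kept when the budget permits.

Early on, the FDP has a small denominator and can fluctuate widely. We handle this with a hidden random threshold.

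**Algorithm 1.** The input is a Batch$_{\rm FC}$ rule and $\varepsilon\in(0,1]$.

1. Set $B=w+18b/(\varepsilon^3\beta)$. Draw $L$ uniformly from $[0,B]$, independently of $\mathcal F^\infty$.
2. Run the rule, and track $Z_t=(1+\varepsilon)\beta M_t-A_t$, with $Z_0=0$.
3. Publish the kept list of batch $t$ if $Z_{t-1}>L$. Otherwise withhold it.

Independence of $L$ means that the analyst may react to all data and all lists, but not to which lists were withheld. This is automatic when the batches are fixed in advance.

**Theorem 1.** *Suppose that $(1+5\varepsilon)\beta\le\alpha<1$. On every valid stream, Algorithm 1 satisfies $\mathbb E[\mathrm{FDP}(\tau)]\le\alpha$ for every finite $\mathcal F^\infty$-measurable time $\tau$. Over the entire infinite stream, it withholds at most*

$$\frac{2w}{\varepsilon\beta}+\frac{19b}{\varepsilon^4\beta^2}$$

*kept discoveries.*

If the rule starts at small levels, neither $L$ nor withholding is needed. The analyst may then react to everything.

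**Proposition 1.** *Suppose that a Batch$_{\rm FC}$ rule publishes all it keeps and satisfies $\sum_s\alpha_s\mathbf 1\{M_{s-1}<K\}\le\delta$. On every valid stream and for every $\varepsilon\in(0,1]$,*

$$\mathbb E\Big[\sup_t\mathrm{FDP}(t)\Big]\le\delta+(1+\varepsilon)\beta+\frac{2w+b/\varepsilon}{K}.$$

## 4 Necessity of Forecasting

Inequality (2) may look wasteful, since it counts every discovery beyond the forecast as false. We now show that nothing better follows from (1).

**Definition 2.** A *plan* assigns to every finite history $h$ of list lengths a level $q(h)$, and to every next length $r\in\{0,\dots,b\}$ a number $m(hr)\le r$ of discoveries to keep.

- The plan is *realizable at level $\alpha$* if, for some $N<\infty$, a possibly randomized way of withholding at most $N$ kept discoveries gives $\mathrm{FDR}(t)\le\alpha$ for all $t$ and all valid streams. Streams are independent of the randomization.
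- The plan is *forecastable at rate $\beta$* if there are forecasts $c(h)\in[0,b]$ and $w<\infty$ for which (3) holds on every sequence of list lengths.

The first property concerns unobserved errors under all valid distributions. The second is a deterministic statement about sequences of integers.

**Theorem 2.** *Suppose that a plan is realizable at level $\alpha>0$ with at most $N$ discoveries withheld. For every $\varepsilon\in(0,1)$, it is forecastable with*

$$\beta=\frac{\alpha}{(1-\varepsilon)^2},\qquad w=\frac1{1-\varepsilon}\Big(N+\frac b{2\varepsilon}\log\frac1\varepsilon\Big).$$

Every plan is realizable at level 1, and forecastable at rate 1 with $c\equiv0$. Letting $\varepsilon\to0$ in Theorems 1 and 2 therefore gives our main conclusion.

**Corollary 1 (Composition theorem).** *For every plan,*

$$\inf\{\alpha:\text{it is realizable at level }\alpha\}=\inf\{\beta:\text{it is forecastable at rate }\beta\}.$$

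The converse does not require an artificial procedure. It remains true if realizability is demanded only for e-BH on batches of $n\ge2b$ arbitrarily dependent e-values, with $\beta$ and $w$ divided by $1-b/n$. We verify this after the proof of Theorem 2.

## 5 Optimal Composition of Independent Batches

Now let the batches be i.i.d., with one procedure applied at levels from a countable set $\mathcal Q\subset(0,1]$. Let $R(q)$ be the list length at level $q$, and let $\mu=(\mu_q)_{q\in\mathcal Q}$ be the family of its laws. We measure power by the *yield*, the long-run number of published discoveries per batch.

**Definition 3.** Consider all methods, possibly randomized, whose levels and published counts depend only on list lengths, and which have $\mathrm{FDR}(t)\le\alpha$ for all $t$ on all valid i.i.d. streams. A yield $y$ is *achievable* for $\mu$ if, for every $\delta>0$, one of these methods has $\liminf_tM'_t/t\ge y$ with probability at least $1-\delta$ under $\mu$.

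Asking for high probability excludes gains from an initial coin flip between a liberal and a conservative method, a phenomenon studied by Nie and Wu [15].

An *action* consists of a level $q\in\mathcal Q$, a forecast $c\in\{0,\dots,b\}$ and a map $f$ with $f(r)\in\{0,\dots,r\}$. Its mean yield and mean charge are

$$y=\mathbb E f(R(q)),\qquad a=qc+\mathbb E\big(f(R(q))-c\big)_+ .$$

Extend these linearly to finite mixtures $\pi$ of actions, and set

$$\Lambda(\alpha)=\sup\{y(\pi):a(\pi)\le\alpha\, y(\pi)\},\qquad \alpha_0=\inf_{q\in\mathcal Q}\frac q{\mathbb P(R(q)>0)} .$$

For a list length $R$ with quantile function $F^{-1}$, the contribution of the longest fraction $p$ of lists is

$$T_p(R)=\int_{(1-p)_+}^1F^{-1}(u)\,du=\min_{c\in\{0,\dots,b\}}\big\{pc+\mathbb E(R-c)_+\big\}. \tag{4}$$

The second equality is the Rockafellar–Uryasev formula [18]. The minimum is attained at a $(1-p)$-quantile, or at $0$ if $p\ge1$.

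**Theorem 3.** *Let $\alpha\in(0,1)$.*

*(a) For all $\varepsilon,\delta\in(0,1)$, there is an instance of Algorithm 1 that controls the FDR at level $\alpha$ on every valid stream and has the following property. For every $\mu$, with probability at least $1-\delta$,*

$$\liminf_tM'_t/t\ge\Lambda((1-\varepsilon)\alpha).$$

*(b) If $\alpha\ne\alpha_0$, the supremum of achievable yields is $\Lambda(\alpha)=\lim_{\varepsilon\downarrow0}\Lambda((1-\varepsilon)\alpha)$. Moreover,*

$$\Lambda(\alpha)=\inf_{\lambda>0}\ \sup_{q\in\mathcal Q}\Big\{(1+\lambda\alpha)\,\mathbb E R(q)-\nu\,T_{\lambda q/\nu}(R(q))\Big\},\qquad \nu=\min\{\lambda,1+\lambda\alpha\}. \tag{5}$$

Thus a method that knows $\mu$, and needs to be valid only on i.i.d. batches, has no long-run advantage over Batch$_{\rm FC}$.

## 6 Batch Size versus Power

Composition is nearly free when list lengths concentrate. Suppose that $R(q)$ has mean $r>0$ and standard deviation $s$. Forecast $r$ and cap the list at $r$, mixing the two neighboring integers if necessary. The mean charge is $qr$, and the mean yield is $r-\frac12\mathbb E|R(q)-r|$. Hence, for any procedure,

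$$\Lambda(\alpha)\ge r-\frac s2\qquad\text{whenever}\qquad q\le\alpha\Big(1-\frac s{2r}\Big).$$

We next find the exact loss. Let $R_n(q)$ and $\Lambda_n$ refer to batches of size $n$, with $b=n$ and $\mathcal Q$ the rationals in $(0,1]$. Write $\phi$ and $\Phi$ for the standard normal density and distribution function.

**Theorem 4.** *Let $\rho:[0,1]\to[0,1]$ be continuous, and differentiable at $\alpha\in(0,1)$ with $\rho(\alpha),\rho'(\alpha)>0$. Put $\lambda=\rho'(\alpha)/\rho(\alpha)$ and $\nu=\min\{\lambda,1+\lambda\alpha\}$. Assume that:*

1. *$\sup_q\mathbb E\big(R_n(q)/n-\rho(q)\big)_+\to0$.*
2. *For some $\sigma>0$ and every sequence $q_n\to\alpha$, the variables $(R_n(q_n)-n\rho(q_n))/(\sigma\sqrt n)$ have bounded second moments and converge in law to $N(0,1)$.*
3. *The function $k(q)=(1+\lambda(\alpha-q))\rho(q)$ is maximized on $[0,1]$ only at $\alpha$.*

*Then*

$$\Lambda_n(\alpha)=n\rho(\alpha)-\nu\,\phi\big(\Phi^{-1}(\lambda\alpha/\nu)\big)\,\sigma\sqrt n+o(\sqrt n).$$

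The leading term is the yield of naive composition at level $\alpha$. Condition 3 rules out gains from alternating between distant levels.

**Fact 2.** *Apply BH to i.i.d. $p$-values whose distribution function $G$ is continuous and strictly concave on $[0,1]$, is continuously differentiable on $(0,1)$, and has $G(0)=0$ and $G'(0+)>1/\alpha$. Let $\rho(q)=\max\{x\in[0,1]:G(qx)\ge x\}$, $\rho=\rho(\alpha)$ and $g=G'(\alpha\rho)$. Then $\Lambda_1(\alpha)=\rho$, and*

$$\frac{\Lambda_n(\alpha)}n=\rho-\frac{(g\wedge1)\,\phi\big(\Phi^{-1}(\alpha(g\vee1))\big)\sqrt{\rho(1-\rho)}}{(1-\alpha g)^2\sqrt n}+o(n^{-1/2}).$$

So even under optimal black-box composition, the yield per hypothesis is not monotone in batch size. It equals $\rho$ at $n=1$, falls below $\rho$, and returns to it at rate $n^{-1/2}$. Zrnic et al. observed non-monotonicity empirically for their own algorithms.

## 7 Discussion

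We have characterized when FDR guarantees compose and how many discoveries composition allows. Some limits of the results deserve mention.

**Randomization.** Corollary 1 fails for deterministic length-based withholding. Consider the plan that uses level $q$ and keeps all lists until the first one shorter than $b$. It is forecastable at rate $q$ with $w=qb$. Let each list have length $b$ and be entirely false with probability $q$, independently, and entirely true otherwise. If the first published list is false, let all later lists be empty. Then $\mathrm{FDR}(t)\to2q-q^2$.

**Start-up cost.** The bound in Theorem 1 does not grow with time, but it is large for small $\varepsilon$ and we do not claim that it is optimal. Fact 1 and Proposition 1 have milder constants. We have not studied performance on short streams.

**Opening the box.** The converses concern methods that rely only on (1) and query one level per batch. Methods that exploit the distribution of individual $p$-values can do better. The optimal yield when several levels may be queried on one batch remains open.

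## References

1. T. Banerjee, B. Gang and J. He. Harnessing the collective wisdom: fusion learning using decision sequences from diverse sources. arXiv preprint, 2023.
2. R. F. Barber and E. Candès. Controlling the false discovery rate via knockoffs. *Ann. Statist.*, 2015.
3. Y. Benjamini and Y. Hochberg. Controlling the false discovery rate. *JRSS B*, 1995.
4. P. Carr and R. Jarrow. The stop-loss start-gain paradox and option valuation. *Rev. Financ. Stud.*, 1990.
5. T. Cover. Behavior of sequential predictors of binary sequences. *Fourth Prague Conference on Information Theory*, 1965.
6. R. de Heide. Dynamic e-closure for online hypotheses with any-time-valid evidence. arXiv:2608.09927.
7. L. Fischer, Z. Xu and A. Ramdas. An online generalization of the (e-)Benjamini-Hochberg procedure. arXiv:2407.20683.
8. A. Fisher. Online control of the false discovery rate under "decision deadlines". arXiv:2110.01583.
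9. A. Fisher. Online false discovery rate control for LORD++ and SAFFRON under positive, local dependence. *Biom. J.*, 2024.
10. D. Foster and R. Stine. α-investing: a procedure for sequential control of expected false discoveries. *JRSS B*, 2008.
11. N. Ignatiadis, R. Wang and A. Ramdas. Asymptotic and compound e-values: multiple testing and empirical Bayes. arXiv:2409.19812.
12. E. Katsevich and A. Ramdas. Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. *Ann. Statist.*, 2020.
13. R. Koenker and G. Bassett. Regression quantiles. *Econometrica*, 1978.
14. P. Neuvial. Asymptotic properties of false discovery rate controlling procedures under independence. *Electron. J. Stat.*, 2008.
15. Y. Nie and Y. Wu. Large-scale multiple testing: fundamental limits of false discovery rate control and compound oracle. arXiv:2302.06809.
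16. A. Ramdas. The stable false discovery rate. arXiv:2611.19585.
17. A. Ramdas, F. Yang, M. Wainwright and M. Jordan. Online control of the false discovery rate with decaying memory. *NeurIPS*, 2017.
18. R. T. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. *J. Bank. Finance*, 2002.
19. R. Wang and A. Ramdas. False discovery rate control with e-values. *JRSS B*, 2022.
20. Z. Xu, L. Fischer and A. Ramdas. Improving online FDR procedures via online analogs of e-closure and compound e-values. arXiv:2603.24792.
21. Z. Xu and A. Ramdas. Dynamic algorithms for online multiple testing. *MSML*, 2022.
22. T. Zrnic, D. Jiang, A. Ramdas and M. Jordan. The power of batching in multiple hypothesis testing. arXiv:1910.04968.
23. T. Zrnic, A. Ramdas and M. Jordan. Asynchronous online testing of multiple hypotheses. *JMLR*, 2021.

## A Composition in Prior Work

Constraint (3) follows the tradition of alpha-investing [10] and empirical FDP estimates [17, 22]. The closest result is Theorem 3 of [22], for BH under positive dependence. It requires

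$$\sum_s\alpha_s\frac{n_s}{n_s+\sum_{r<s}R_r}\le\alpha,$$

where $n_s$ is the batch size. For equal sizes this implies $\sum_s\alpha_s/s\le\alpha$, so the average level tends to zero by Kronecker's lemma.

Any FDR procedure can be converted into compound e-values [1, 11]. Combining these by weighted self-consistency [7, 20], with summable batch weights $\gamma_t$, permits publication of list $t$ at time $t$ only if $\alpha_tR_t\le\alpha\gamma_tbt$. The right side again has vanishing average. Other methods for dependent batches work with the individual $p$-values [8, 9, 23].

Closure principles [6, 20] describe online FDR control through e-values indexed by all subsets of hypotheses. Corollary 1 reduces black-box composition to a single observable sum. For averages of analyses of one data set, Ramdas [16, Section 5.1] shows that comparable list lengths limit error inflation.

Several tools below are borrowed. Lemma 1 uses the exponential supermartingale method of [12, 21]. Building a forecaster by backward induction goes back to Cover [5]. Step 2 in the proof of Theorem 1 is the discrete Tanaka identity familiar from stop-loss trading [4]. Central limit theorems for BH are known [14]; we prove the version we need.

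## B Proofs of Lemma 1, Fact 1 and Proposition 1

*Lemma 1.* Let $Y_s=I_sc_sX_s/b\in[0,1]$. By convexity,

$$e^{\varepsilon Y_s}\le1+(e^\varepsilon-1)Y_s\le1+\varepsilon(1+\varepsilon)Y_s.$$

Since $\mathbb E[Y_s\mid\mathcal F^{s-1}]\le I_s\alpha_sc_s/b$, the process

$$\exp\Big(\frac\varepsilon b\sum_{s\le t}I_sc_s\big(X_s-(1+\varepsilon)\alpha_s\big)\Big)$$

is a supermartingale starting at one. By (2), $v_s-(1+\varepsilon)a_s\le c_s(X_s-(1+\varepsilon)\alpha_s)$. Ville's inequality gives the tail bound. ∎

*Fact 1.* Apply Lemma 1 to each constant forecast $c\in\{0,\dots,b\}$ and take a union bound. At time $t$, use for $c$ the $\lceil qt\rceil$-th largest length. Then $A_t=qtc+\sum_{s\le t}(R_s-c)_+\le S_t$. ∎

*Proposition 1.* If $M_t<K$, then $\mathrm{FDP}(t)\le\sum_sX_s\mathbf 1\{M_{s-1}<K\}$, and this sum has mean at most $\delta$. If $M_t\ge K$, then (3) and Lemma 1 with $I\equiv1$ give $\mathrm{FDP}(t)\le(1+\varepsilon)\beta+(2w+D)/K$. Add the two bounds and take expectations. ∎

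## C Proof of Theorem 1

Put

$$\gamma=(1+\varepsilon)\beta<1,\qquad I_s=\mathbf 1\{Z_{s-1}>L\},\qquad \xi_s=Z_s-Z_{s-1}=\gamma m_s-a_s.$$

Then $|\xi_s|\le b$ and $\xi_s\le\gamma m_s$.

**Step 1: few discoveries are withheld.** By (3), $Z_t\ge\varepsilon\beta M_t-w$. Therefore

$$Z_t\le B\quad\Longrightarrow\quad M_t\le \bar M:=\frac{B+w}{\varepsilon\beta}. \tag{6}$$

Every withheld batch $s$ has $M_{s-1}\le\bar M$. So at most $\bar M+b$ discoveries are withheld, which gives the stated bound.

**Step 2: the published batches nearly balance their charges.** We have the identity

$$(Z_s-L)_+-(Z_{s-1}-L)_+=I_s\xi_s+J_s,$$

where $J_s=|Z_s-L|$ if exactly one of $Z_{s-1},Z_s$ exceeds $L$, and $J_s=0$ otherwise. Put $J=\sum_{s\ge1}J_s$. Summing the identity gives

$$A'_t\le\gamma M'_t+J\quad\text{for all }t. \tag{7}$$

Integrating over $L$ shows that $\mathbb E[J_s\mid\mathcal F^\infty]\le\xi_s^2/(2B)\le b|\xi_s|/(2B)$. Moreover, $J_s=0$ unless $\min\{Z_{s-1},Z_s\}\le B$, which by (6) implies $M_{s-1}\le\bar M$.

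The indices with $M_{s-1}\le\bar M$ form an initial segment on which $M_s\le\bar M+b$. Summing over this segment and using (3),

$$\sum|\xi_s|\le(\gamma+\beta)(\bar M+b)+w\le\frac{3(B+w)}\varepsilon+3\beta b+w\le\frac{7B}\varepsilon .$$

Hence $\mathbb EJ\le7b/(2\varepsilon)$.

Conditionally on $L$, the $I_s$ are predictable and (1) still holds. Lemma 1 and (7) give, for all $t$,

$$V'_t\le(1+\varepsilon)^2\beta M'_t+2J+D,\qquad \mathbb E[2J+D]\le8b/\varepsilon. \tag{8}$$

**Step 3: a small positive denominator is unlikely.** Let $K=8b/(\varepsilon^2\beta)$ and $Z^*=\max_{0\le s<\tau}Z_s$. Note that $Z^*$ is $\mathcal F^\infty$-measurable. If $M'_\tau>0$, then $L<Z^*$.

In that case, let $s_1<\tau$ attain the maximum, and let $s_0<s_1$ be the last earlier time with $Z_{s_0}\le L$. Batches $s_0+2,\dots,s_1$ are published, so

$$Z^*-L\le Z_{s_1}-Z_{s_0}\le\gamma b+\gamma M'_\tau .$$

Thus $0<M'_\tau<K$ forces $Z^*-\gamma(K+b)<L<Z^*$. Since $\gamma\le2\beta$ and $K+b\le9b/(\varepsilon^2\beta)$,

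$$\mathbb P(0<M'_\tau<K)\le\gamma(K+b)/B\le\varepsilon\beta .$$

Finally, apply (8) on the event $M'_\tau\ge K$ to obtain

$$\mathbb E[\mathrm{FDP}(\tau)]\le\varepsilon\beta+(1+\varepsilon)^2\beta+\frac{8b}{\varepsilon K}\le(1+5\varepsilon)\beta\le\alpha. \qquad ∎$$

## D Proof of Theorem 2

Fix a horizon $T$. One recursion will produce both a forecaster and a valid stream on which its charges are essentially real errors.

**The forecaster.** Set $W(h)=0$ for histories of length $T$. For shorter histories, define recursively

$$K_0(h)=\max_r\{W(hr)-\beta m(hr)\},\qquad K_1(h)=\max_r\{W(hr)+(1-\beta)m(hr)\},$$

$$c(h)=K_1(h)-K_0(h),\qquad W(h)=K_0(h)+q(h)c(h).$$

Let $r_0(h)$ and $r_1(h)$ attain the two maxima. Since $m\ge0$, we have $K_1\ge K_0$. Evaluating the first maximum at $r_1$ then gives

$$0\le c(h)\le m(hr_1)\le b. \tag{9}$$

Evaluating it at $r=0$ shows inductively that $W\ge0$.

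For every $r$,

$$q(h)c(h)+(m(hr)-c(h))_+-\beta m(hr)+W(hr)\le q(h)c(h)+\max\{K_0,K_1-c(h)\}=W(h).$$

Telescoping gives $A_t\le\beta M_t+W(\varnothing)$ for all sequences and all $t\le T$. It remains to show that $W(\varnothing)\le w$.

**The stream.** Let every batch contain $b$ nulls and $b$ non-nulls. At time $t$ with history $h$, draw $x_t\sim\mathrm{Bernoulli}(q(h))$. Return $r_1(h)$ nulls if $x_t=1$, and $r_0(h)$ non-nulls otherwise. After time $T$, return empty lists. This stream is valid.

In either case, the new history $h'$ satisfies

$$v_t-\beta m_t+W(h')=K_0(h)+c_tx_t=W(h)+c_t(x_t-\alpha_t).$$

Put $P=\sum_{t\le T}c_tx_t$ and $Q=\sum_{t\le T}c_t\alpha_t$. Summing, and using (9), we get

$$V_T-\beta M_T=W(\varnothing)+P-Q,\qquad P\le V_T. \tag{10}$$

Let $\theta=2\varepsilon/b$. The inequality $1-e^{-z}\ge z-z^2/2$ for $z\ge0$ gives

$$\mathbb E[e^{-\theta c_tx_t}\mid\mathcal F^{t-1}]\le e^{-\theta(1-\varepsilon)c_t\alpha_t}.$$

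Hence $\mathbb E e^{\theta((1-\varepsilon)Q-P)}\le1$. By Markov's inequality, with probability at least $1-\varepsilon$,

$$(1-\varepsilon)Q\le P+u,\qquad u=\frac b{2\varepsilon}\log\frac1\varepsilon .$$

On this event, (10) yields

$$(1-\varepsilon)(V_T-\beta M_T)\ge(1-\varepsilon)W(\varnothing)-\varepsilon V_T-u.$$

Suppose that $W(\varnothing)>w=(N+u)/(1-\varepsilon)$. Then $V_T-N>(1-\varepsilon)\beta M_T$ on the same event. Whichever $N$ or fewer discoveries are withheld, $\mathrm{FDP}(T)>(1-\varepsilon)\beta$. So $\mathrm{FDR}(T)>(1-\varepsilon)^2\beta=\alpha$, a contradiction.

We now have a forecaster for each horizon, all with allowance $w$. There are countably many histories, so a subsequence converges pointwise in $[0,b]$. Charges are continuous in the forecasts, and the limit satisfies (3) at all times. ∎

**Realization by e-BH.** Take $n-b$ nulls and $b$ non-nulls. At level $q>0$, with probability $(1-b/n)q$, give the value $n/(qr_1)$ to $r_1$ uniformly chosen nulls. Otherwise give the value $\infty$ to $r_0$ non-nulls. Set all other values to zero. At $q=0$ only the second case occurs, and we let e-BH reject infinite values.

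Each null value has mean at most one, and e-BH returns exactly the chosen list. The proof therefore applies with every level multiplied by $1-b/n$. Restoring the original levels multiplies the charges by at most $(1-b/n)^{-1}$.

## E Proof of Theorem 3

**Part (a).** Choose $\eta\in(0,1)$ so small that, with $\beta=\alpha/(1+5\eta)$,

$$\beta':=\beta\,\frac{1-\eta}{1+\eta}>(1-\varepsilon)\alpha.$$

Put $w=b+(b/\eta)\log(2/\delta)$. The rule has three components.

- *Exploration.* At square times, use $c_t=m_t=0$ and query levels on a fixed schedule that visits each $q\in\mathcal Q$ infinitely often. Hoeffding's inequality and a union bound give confidence sets for $\mu$ that are all correct with probability at least $1-\delta/2$. For each $q$, their diameters tend to zero.
- *Testing.* Enumerate the mixtures with rational weights, starting with an action that has $c=0$ and $f\equiv0$. At any other time $t$, consider those of the first $t$ mixtures that satisfy $a\le\beta'y$ throughout the current confidence set. Select one with the largest worst-case $y$, and draw an action from it.
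- *Halting.* Once $A_t-\beta M_t>w-b$, use $c=m=0$ forever.

Since $a_t\le b$, halting guarantees (3) on every stream. Theorem 1, with parameter $\eta$, gives FDR control.

Now fix $\mu$, and let $\zeta_t=a_t-\beta m_t$. We have $|\zeta_t|\le b$ and $\zeta_t^2\le b(a_t+\beta m_t)$. Since $e^z\le1+z+z^2$ for $|z|\le1$,

$$e^{\eta\zeta_t/b}\le1+\frac\eta b\big[(1+\eta)a_t-(1-\eta)\beta m_t\big].$$

While the confidence set is correct, the bracket has nonpositive mean given the history before the action is drawn. By Ville's inequality, the probability of halting before a confidence set fails is at most $e^{-\eta(w-b)/b}=\delta/2$.

So with probability at least $1-\delta$, all confidence sets are correct and the rule never halts. On this event, every rational mixture with $a<\beta'y$ is eventually considered, and its worst-case yield converges to its true yield. Such mixtures approximate every mixture with $y>0$ and $a\le(1-\varepsilon)\alpha y$. Hence the conditional means of $m_t$ at non-square times have lower limit at least $\Lambda((1-\varepsilon)\alpha)$.

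The claim follows from the martingale strong law, because squares have density zero and only finitely many discoveries are withheld.

**Formula (5) and left continuity.** For fixed $q$ and $c$, maximize pointwise over $f$:

$$\max_f\{(1+\lambda\alpha)y-\lambda a\}=(1+\lambda\alpha)\mathbb ER(q)-\lambda qc-\nu\,\mathbb E(R(q)-c)_+ .$$

Maximizing over $c$ by (4), and then over $q$, gives the supremum in (5). Call it $\Psi(\lambda)$. Thus $\Lambda(\alpha)\le\Psi(\lambda)$ for every $\lambda>0$.

Suppose that $\alpha>\alpha_0$. Then some action with $c=1$ and $f(r)=r\wedge1$ has $a<\alpha y$. The pairs $(a(\pi),y(\pi))$ form a bounded convex set, so Lagrange duality under Slater's condition gives (5). Omitting $\lambda=0$ is harmless by continuity. Mixing a little of this action into any feasible mixture makes it strictly feasible, which proves left continuity at $\alpha$.

For the other case, note that $\mathbb E[f(R(q))\wedge c]\le c\,\mathbb P(R(q)>0)$. Every action therefore satisfies

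$$a\ge(\alpha_0\wedge1)\,y. \tag{11}$$

If $\alpha<\alpha_0$, this gives $\Lambda(\alpha)=0$ and $\Psi(\lambda)=0$ for large $\lambda$.

In both cases, part (a) shows that the supremum of achievable yields is at least $\Lambda(\alpha)$.

**No larger yield is achievable.** Let $y>\Lambda(\alpha)$, and choose $\lambda>0$ with $\Psi(\lambda)<y$. Give each batch $b$ nulls, $b$ non-nulls, a uniform variable $U$ and an independent coin with success probability $\nu/\lambda$.

At level $q$, return a list of length $F_q^{-1}(U)$, where $F_q$ is the distribution function of $\mu_q$. The list consists of nulls if $U>1-\lambda q/\nu$ and the coin succeeds, and of non-nulls otherwise. It is false with probability at most $q$, so this is a valid i.i.d. stream with length laws $\mu$.

Define

$$\omega_q(u)=1+\lambda\alpha-\nu\,\mathbf 1\{u>1-\lambda q/\nu\}\ge0. \tag{12}$$

Condition on the past and on the method's random seed. The method then uses some level $q$ and publishes $f(R)\le R$ discoveries. The next increment of $(1+\lambda\alpha)M'_t-\lambda V'_t$ has mean

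$$\int_0^1f(F_q^{-1}(u))\,\omega_q(u)\,du\le\int_0^1F_q^{-1}(u)\,\omega_q(u)\,du\le\Psi(\lambda).$$

The increments are bounded, so almost surely $(1+\lambda\alpha)M'_t-\lambda V'_t\le t\Psi(\lambda)+o(t)$. On the event $E=\{\liminf_t M'_t/t\ge y\}$, it follows that

$$\liminf_t\mathrm{FDP}(t)\ge\alpha':=\alpha+\frac{1-\Psi(\lambda)/y}{\lambda}>\alpha .$$

Fatou's lemma gives $\mathbb P(E)\le\alpha/\alpha'<1$ for every method in Definition 3. Hence $y$ is not achievable. ∎

## F Proofs of Theorem 4 and Fact 2

Put $p=\lambda\alpha/\nu\in(0,1)$ and $z=\Phi^{-1}(1-p)$. For a standard normal $Y$, let $d=\mathbb E(Y-z)_+=\phi(z)-pz$. Condition 2 implies that the quantile functions of the standardized lengths converge to $\Phi^{-1}$ in $L^1$.

**Lower bound.** Fix $x\in\mathbb R$. Take rational levels $q_n=\alpha-x\sigma/\sqrt n+o(n^{-1/2})$, and set

$$r_n=n\rho(q_n),\qquad c_n=\lfloor r_n+z\sigma\sqrt n\rfloor.$$

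By condition 2, $0\le c_n\le n$ for large $n$. If $\nu=\lambda$, keep the whole list and put $\iota=0$. Otherwise cap it at $c_n$ and put $\iota=1$. Up to $o(\sqrt n)$,

$$y=r_n-\iota d\,\sigma\sqrt n,\qquad a=q_nr_n+\big(\alpha z+(1-\iota)d\big)\sigma\sqrt n .$$

Thus $a<\alpha y$ for large $n$ whenever $x\rho(\alpha)>\alpha z+(1-\iota)d+\alpha\iota d$. By (11), this also shows that $\alpha_0<\alpha$, so Theorem 3(b) applies for large $n$.

The yield is $n\rho(\alpha)-(x\rho'(\alpha)+\iota d)\sigma\sqrt n+o(\sqrt n)$. As $x$ decreases to its bound, $x\rho'(\alpha)+\iota d$ tends to $\lambda\alpha z+\nu d=\nu\phi(z)$.

**Upper bound.** The weights (12) integrate to $(1+\lambda(\alpha-q))_+$. Writing $F_{n,q}$ for the distribution function of $R_n(q)$, the inequality $\Lambda\le\Psi(\lambda)$ becomes

$$\Lambda_n(\alpha)\le\sup_q\Big\{n\,k(q)_++\int_0^1\big(F_{n,q}^{-1}(u)-n\rho(q)\big)\omega_q(u)\,du\Big\}.$$

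Let $q_n$ come within one of the supremum. By condition 1, the integral is at most $o(n)$. The lower bound then forces $k(q_n)\to k(\alpha)$, so $q_n\to\alpha$ by condition 3.

The first term is at most $n\rho(\alpha)$. By condition 2, the second equals

$$\sigma\sqrt n\int_0^1\Phi^{-1}(u)\,\omega_\alpha(u)\,du+o(\sqrt n)=-\nu\phi(z)\,\sigma\sqrt n+o(\sqrt n).$$

Since $\phi(z)=\phi(\Phi^{-1}(p))$, the theorem follows. ∎

**Proof of Fact 2.** The map $t\mapsto t/G(t)$ is continuous and strictly increasing, so $\rho(\cdot)$ is continuous. Strict concavity gives $0<\alpha g<1$. Differentiating $G(q\rho(q))=\rho(q)$ at $\alpha$ yields

$$\lambda=\frac g{1-\alpha g},\qquad \nu=\frac{g\wedge1}{1-\alpha g},\qquad \frac{\lambda\alpha}{\nu}=\alpha(g\vee1).$$

With $t=q\rho(q)$, we have $k(q)=(G(t)-gt)/(1-\alpha g)$. Strict concavity now gives condition 3.

Let $G_n$ be the empirical distribution function and $\Delta_n=\|G_n-G\|_\infty$. The proportion $x_n=R_n(q)/n$ is the largest $x$ with $G_n(qx)\ge x$, and it satisfies this with equality. For each $\eta>0$, the function $x-G(qx)$ is bounded away from zero on the compact set $\{(q,x):\rho(q)+\eta\le x\le1\}$. Since $\Delta_n\to0$ in probability, condition 1 follows.

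For $q$ near $\alpha$, the concave function $x\mapsto G(qx)-x$ vanishes at $\rho(q)$ and is at least some fixed $\kappa>0$ at $\rho(q)/2$. Its absolute value is therefore at least $\kappa|x-\rho(q)|$ for $x\ge\rho(q)/2$. If $\Delta_n\le\kappa$, then $x_n\ge\rho(q)/2$, and so

$$|x_n-\rho(q)|\le\Delta_n/\kappa.$$

This bound is trivial when $\Delta_n>\kappa$. The Dvoretzky–Kiefer–Wolfowitz inequality $\mathbb P(\Delta_n>u)\le2e^{-2nu^2}$ then gives the required second moments.

Finally, for $q_n\to\alpha$,

$$\big(1-\alpha g+o_P(1)\big)\big(x_n-\rho(q_n)\big)=(G_n-G)(q_nx_n).$$

Donsker's theorem gives condition 2 with $\sigma=\sqrt{\rho(1-\rho)}/(1-\alpha g)$. Theorem 4 yields the stated expansion.

For $n=1$, an action with positive yield has $(a,y)=(q,G(q))$ or $(G(q),G(q))$. By concavity, every mixture satisfies $y\le G(a)$. Feasibility then implies $y\le G(\alpha y)$, so $y\le\rho$. Taking $c=1$ and rational $q\uparrow\alpha\rho$ approaches this bound. ∎
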